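\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\C}{\mathcal C^*}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\cyc}{\operatorname{cyc}}

\title{Adaptive Weights Find a Small Community in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network has $n$ vertices and degree $d$. It contains a community of $m=n^\gamma\le\sqrt n$ vertices with internal degree $d^\beta$, so that almost all edges of a member leave the community. How much work does it take to find the community from one of its members? We give an iterated version of Adaptive Weights Community Detection (AWCD) that recovers it exactly in sublinear time once $n^\beta$ exceeds a constant multiple of $m$. This condition lies at the conjectured limit of polynomial-time algorithms, and the rest of the network may be arbitrary. For subpolynomial degrees the running time is $m^{\max\{1,1/(2\beta)\}+o(1)}$, and we prove unconditionally that no algorithm has a smaller exponent. For $\beta$ in an interval below $\gamma$, where recovery is believed to be computationally hard, a sublinear part of the graph still determines the community, and we find the exact exponent of its size. Repeating the procedure recovers sparse stochastic block models with at least $\sqrt n$ communities in subquadratic time, within a constant factor of the threshold of Chin, Mossel, Sohn and Wein.
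\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Community detection from one vertex}
In a large network, a community often contains a tiny fraction of the vertices and a small fraction of the edges of its members. One would like to compute the community of a given vertex without reading the whole graph and without a model for the other communities. One would also like to succeed at the weakest signal that any efficient method can handle.

Existing methods meet these demands separately. Local partitioning algorithms \cite{ST,ACL} and spectral clustering oracles \cite{GKLMS,KKW} run in sublinear time, but they are designed for sets that retain most of their edges. Methods for much weaker communities count long walks or large subgraphs in the whole network \cite{BCCFV,CMSW,CGV1,CGV2}. Besold and Spokoiny \cite{BS} set out the goal of a procedure that is efficient both statistically and numerically, and studied it for a fixed number of communities. We take up this goal for small communities and determine the best possible cost.

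\subsection{Stochastic block model}
Throughout, $n$ is the total number of vertices. The symmetric stochastic block model (SBM) has $K$ communities of size $m=n/K$. Its edges are independent, with probability $\theta$ within a community and $\rho$ between communities. Our algorithm needs assumptions on only one community. The following model is in the spirit of Feige and Kilian \cite{FK}.

\begin{defn}\label{def_model}
A random graph on $n$ vertices has a \emph{planted community} $\C$ with parameters $(m,\theta,d)$ if $|\C|=m$ and the following holds. The graph on the complement of $\C$ is an arbitrary fixed graph of maximum degree at most $d$. All other edges are independent. They have probability $\theta$ within $\C$, and probability at most $\rho=d/n$ between $\C$ and its complement. We write
\[
a=m\theta=d^\beta,\qquad m=n^\gamma .
\]
\end{defn}

For $a\ll d$, the Kesten--Stigum bound corresponds to $\beta=1/2$. When $m\le\sqrt n$, the limit of efficient recovery is believed to be $\beta=\gamma$ instead. This is the log-density threshold of Bhaskara et al.\ \cite{BCCFV}, whose algorithm comes within $\varepsilon$ of it in time $n^{O(1/\varepsilon)}$. In the symmetric SBM it reads
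\begin{equation}\label{eq_threshold}
\theta\approx(\rho+\theta/K)^{1-\log_nK}.
\end{equation}
Chin, Mossel, Sohn and Wein \cite{CMSW} proposed this threshold and obtained weak recovery within a power of $\log d$ of it at constant degree. Carpentier, Giraud and Verzelen \cite{CGV1} proved that low-degree polynomials fail at a polylogarithmic factor below it. They also obtained exact recovery at a factor of order $(\log n)^{1/r}$ above it when $\rho\asymp n^{-1/r}$ with $r$ rational \cite{CGV1,CGV2}. Their estimator counts a motif whose size grows with the denominator of $r$. For irrational $r$ it loses a factor $n^\varepsilon$ or takes superpolynomial time, and they leave open whether this can be avoided. Common-neighbor counting for small communities is analyzed in \cite{GD}, and semidefinite programming for semirandom planted subgraphs in \cite{KL}.

\subsection{AWCD revisited}
AWCD \cite{AES} assigns to each vertex $i$ a local community $\{j:W_{ij}=1\}$. It starts from the neighbors of $i$ and repeatedly updates the binary weights $W_{ij}$ by tests based on edge counts. The analysis in \cite{BS} covers one update. It improves the rate by correcting a bias in the counts and by starting from the vertices at distance $k$ from $i$. The resulting statistic is related to the sphere comparison of Abbe and Sandon \cite{AS}.

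We use many updates, and alternate between enlarging and shrinking the local community. To keep the computation local, we replace the test of \cite{AES,BS} by a one-sided count: in step $t$, a new vertex gets weight one if it has $r_t$ neighbors in the current local community. This is a step of bootstrap percolation \cite{JLTV} in which the old set is discarded. The choice $r_t=1$ enlarges the set and produces the $k$-neighborhoods of \cite{BS}. Whenever the set would grow much beyond $\sqrt n$, we choose $r_t\ge2$.

The following heuristic explains the gain. Suppose the current set has $s$ members of $\C$ and $b$ other vertices. Up to factorials, the next set has $m(\theta s)^r$ members and $n(\rho b)^r$ other vertices. Hence the ratio $z=\theta s/(\rho b)^\gamma$ is mapped to
\[
d^{\beta-\gamma}z^r .
\]
For $\beta\ge\gamma$, a constant advantage thus becomes a power of $n$ after $O(\log\log n)$ shrinking steps.

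This calculation treats the $r$ neighbors as independent evidence, which fails if the rest of the network is clustered. Our bias correction is to label each vertex by the neighbors of $i$ from which it descends, and to require disjoint labels. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{Iterated local AWCD. The guesses and their schedules $(\tau,r_t,b_t)$ are defined in Section~\ref{sec_fast}.}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} adjacency lists, a vertex $i$, the numbers $n,d,\varepsilon$, and a tuning parameter $N\le n$
\STATE dilute the graph by deleting each edge with probability $1/L$, where $L=\log n$
\STATE give each vertex other than $i$ a uniformly random class in $\{0,\dots,B\}$
\FOR{each admissible guess, working in the diluted graph,}
\STATE mark $i$ as used and all other vertices as unused
\FOR{attempt $p=1,\dots,B$, until one attempt is completed,}
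\STATE let $S_1$ be the set of unused neighbors $u$ of $i$ in class $p$, with labels $\omega(u)=\{u\}$
\FOR{$t=1,\dots,\tau$}
\STATE if $|S_t|>N^cb_t$, abandon the attempt; otherwise mark $S_t$ as used
\STATE each unused $j$ with at least $r_t$ neighbors in $S_t$ picks $r_t$ of them uniformly as parents
\STATE if their labels are pairwise disjoint, put $j$ in $S_{t+1}$ and let $\omega(j)$ be their union
\ENDFOR
\STATE record the \emph{core} $U=\{j\in S_{\tau+1}: j\text{ has class }0\}$; the attempt is completed
\ENDFOR
\ENDFOR
\STATE in the original graph, call $U$ \emph{significant} if $|U|\le\sqrt N$ and $i$ has at least $L^4$ neighbors in $U$
\STATE \textbf{output:} the vertices that have, in the original graph, at least $L^2$ neighbors in every significant core (or $\{i\}$ if there is no such core)
\end{algorithmic}
\end{algorithm}

We prove three results.
\begin{itemize}
\item The algorithm recovers $\C$ exactly in sublinear time, within a constant factor of the threshold. It does not need to know $m$ or $\theta$.
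\item For subpolynomial degrees its running time has the optimal exponent among all algorithms. We also determine the optimal number of queries in a range below the threshold.
\item Sparse block models with many communities, of possibly different sizes and densities, are recovered exactly in subquadratic time.
\end{itemize}
These are stated in Sections~\ref{sec_fast}, \ref{sec_query} and \ref{sec_sbm}. Section~\ref{sec_proofs} contains the proofs.

\section{Results}

\subsection{Sublinear time via iteration}\label{sec_fast}
Fix $\varepsilon\in(0,1/4)$. Let $B$ and $R$ be large integers depending only on $\varepsilon$, and set
\[
c=\frac{\varepsilon}{5},\qquad M_0=3R(B+1),\qquad M=4M_0+21,\qquad \delta=L^{-4},\qquad q=\frac dN .
\]
A \emph{guess} is a pair $(\hat m,\hat\theta)$ of integer powers of $1+\delta$. It is \emph{admissible} if
\[
n^\varepsilon\le\hat m\le2\sqrt N,\qquad \hat\theta\le1,\qquad \tfrac12L^M\le\hat m\hat\theta\le d,\qquad (\hat m\hat\theta)^{\log N/\log d}\ge M_0\hat m .
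\]
There are $O(L^{10})$ admissible guesses. Each determines a schedule, in which $s_t$ predicts the number of members of $\C$ in $S_t$, and $b_t$ is a budget for the size of $S_t$. Put $s_1=\hat m\hat\theta/(B+1)$ and $b_1=\max\{d,s_1/\delta\}$. As long as $\hat\theta s_t<\delta$, put
\begin{align*}
r_t&=\min\{r\ge1: N(qb_t)^r\le N^{1/2+c}\},\\
s_{t+1}&=\hat m(\hat\theta s_t)^{r_t}/r_t!\,,\\
b_{t+1}&=\max\{N(qb_t)^{r_t},\,s_{t+1}/\delta\}.
\end{align*}
Let $\tau$ be the first $t$ with $\hat\theta s_t\ge\delta$, and put $r_\tau=R$. All random choices in Algorithm~\ref{alg} are independent. They are drawn and stored when first needed.

\begin{thm}\label{thm_fast}
In the model of Definition~\ref{def_model}, let $n$ be large enough in terms of $\varepsilon$, let $m\ge n^\varepsilon$, and let $(\log n)^M\le a\le d$. Suppose that $N\le n$ satisfies
\begin{equation}\label{eq_cond}
m\le\sqrt N,\qquad d\le N^{1/2-\varepsilon},\qquad N^\beta\ge Mm .
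\end{equation}
Then for each $i\in\C$, with probability at least $1-n^{-3}$, Algorithm~\ref{alg} outputs $\C$ and runs in time $O(dN^{1/2+\varepsilon})$.
\end{thm}

\begin{rmk}
If \eqref{eq_cond} holds for some $N\le n$, it holds for $N=n$. So no tuning is needed to reach $\beta\ge\gamma+O(1/\log n)$ in time $O(dn^{1/2+\varepsilon})$. A stronger signal allows a smaller $N$. For $d=n^{o(1)}$ one can take $N=m^{\max\{2,1/\beta\}+o(1)}$.
\end{rmk}

\begin{rmk}
The result is asymptotic. The constants and the powers of $\log n$ are not optimized, and we report no numerical experiments.
\end{rmk}

\subsection{Optimal number of queries}\label{sec_query}
A \emph{query} returns the list of neighbors of a vertex. An algorithm is given $i\in\C$ and all model parameters, and may query any vertices, adaptively and at random. Our lower bound holds even if the rest of the network is pure noise. In the \emph{pure-noise model}, $\C$ is a uniformly random set of size $m$ containing $i$, and edges are independent with probability $\theta$ within $\C$ and $\rho=d/n$ elsewhere. Define
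\[
\zeta=\frac{\max\{\gamma-\beta,0\}}{1-\beta},\qquad
\alpha=\max\Big\{\gamma,\frac{\gamma+\zeta}{2\beta}\Big\},\qquad
\alpha_*=\min\Big\{\alpha,\,1-\frac{\gamma-\zeta}{2}\Big\}.
\]

\begin{thm}\label{thm_query}
Fix $\beta\in(0,1)$, $\gamma\in(0,1/2]$ and $\varepsilon>0$. Consider the pure-noise model with $d=n^{o(1)}$ and $\log d/\log\log n\to\infty$.
\begin{enumerate}
\item[(a)] With probability tending to one, $\C$ can be recovered exactly from $n^{\alpha+\varepsilon}$ queries. If $\beta>\gamma$, Algorithm~\ref{alg} does so in time $n^{\alpha+\varepsilon}$.
\item[(b)] Suppose an algorithm makes at most $n^{\alpha_*-\varepsilon}$ queries and outputs $m$ vertices. Then, with probability tending to one, only $o(m)$ of them lie in $\C$. Its running time may be unlimited.
\end{enumerate}
\end{thm}

We have $\alpha_*=\alpha$ whenever $\alpha\le3/4$. For each $\gamma$, the exponent is therefore exact for all $\beta\ge\gamma$ and for an interval of $\beta$ below $\gamma$. It has three regimes.

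\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}
\hline
signal & exponent $\alpha$ & attained by\\
\hline
$\beta>1/2$ & $\gamma$ & Algorithm~\ref{alg}\\
$\gamma<\beta\le1/2$ & $\gamma/(2\beta)$ & Algorithm~\ref{alg}\\
$\beta\le\gamma$ & $(2\gamma-\beta-\beta\gamma)/(2\beta(1-\beta))$ & exhaustive search on the queried part\\
\hline
\end{tabular}
\end{center}

\begin{rmk}
Above the Kesten--Stigum bound, the cost is essentially the size of the output. Between the two thresholds, it is the size of a ball around $i$ that contains $\sqrt m$ members, which is where the first cycles within $\C$ appear. The query exponent is continuous at $\beta=\gamma$. For example, $\gamma=1/3$ and $\beta=3/10$ give the exact exponent $40/63$, although no polynomial-time algorithm is expected there even with access to the whole graph.
\end{rmk}

\begin{rmk}
Far below the threshold one has $\alpha_*<\alpha$. There we prove only that the exponent lies between $\alpha_*\ge3/4$ and $\min\{\alpha,1\}$.
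\end{rmk}

The proof of (b) combines a birthday argument, as in \cite{GR}, with truncated moments of a likelihood ratio, as in \cite{VAC}. We use moments of arbitrarily high order to control the vertex that an adaptive algorithm selects next. Adaptive edge queries for planted cliques are studied in \cite{RS}.

\subsection{General SBM}\label{sec_sbm}
Consider $K$ communities with sizes $m_l$ and internal edge probabilities $\theta_l$. Edges between communities have probability at most $\rho$. Put $d=(1+1/L)(n\rho+\max_l m_l\theta_l)$. We run Algorithm~\ref{alg} from a vertex not yet assigned to a community, and repeat until none is left.

\begin{prop}\label{prop_sbm}
If every triple $(m_l,\theta_l,d)$ satisfies the conditions of Theorem~\ref{thm_fast} for a common $N$, then with probability at least $1-1/n$ the whole partition is recovered in time $O(KdN^{1/2+\varepsilon})=O(n^{2-\varepsilon})$.

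This applies with $N=n$ to the symmetric SBM if $\sqrt n\le K\le n^{1-\varepsilon}$, $d\le n^{1/2-\varepsilon}$, $m\theta\ge(\log n)^M$ and
\begin{equation}\label{eq_sbm}
\theta\ge M(\rho+\theta/K)^{1-\log_nK}.
\end{equation}
If $d=n^{o(1)}$, the factor $M$ in \eqref{eq_sbm} can be replaced by $1+\varepsilon$.
\end{prop}

\begin{rmk}
There is no logarithmic factor in \eqref{eq_sbm} and no arithmetic condition on $\log_n\rho$. In this range of degrees, polynomial-time recovery at \eqref{eq_threshold} is therefore possible also for the irrational exponents left open in \cite{CGV1,CGV2}. For $K=\sqrt n$, the running time is $O(dn^{1+\varepsilon})$.
\end{rmk}

\section{Proofs}\label{sec_proofs}
We take $n$ large and ignore rounding where it is harmless. An event holds \emph{with overwhelming probability} if it fails with probability $n^{-\omega(1)}$.

\begin{lem}\label{lem_bern}
If $Z$ is a sum of independent Bernoulli variables and $\EE Z=\mu$, then $|Z-\mu|\le L\sqrt\mu+L^2/2$ with probability at least $1-2\exp(-L^2/4)$. On this event, $|Z-\mu|\le\delta\mu+2L^6$.
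\end{lem}
\begin{proof}
Apply Bernstein's inequality $\PP(|Z-\mu|\ge t)\le2\exp(-t^2/(2\mu+2t/3))$, and note that $L\sqrt\mu\le\delta\mu+L^2/\delta$.
\end{proof}

Until the end of the proof of Theorem~\ref{thm_fast} we assume its conditions, and implied constants depend only on $\varepsilon$. Note that $N\ge m^2\ge n^{2\varepsilon}$ and $\rho\le q$.

\begin{lem}\label{lem_schedule}
For each admissible guess, $\tau=O(L)$ and $r_1\cdots r_\tau=O(L)$. For all $t\le\tau$,
\[
r_t\le R,\qquad b_t\le N^{1/2+c},\qquad qb_t\le N^{-4c},\qquad s_t\ge L^{20},
\]
and
\begin{equation}\label{eq_back}
N^cqb_t\le N^{-c/2}\min\{1,\hat\theta s_t\}.
\end{equation}
\end{lem}
\begin{proof}
We have $s_t\le\hat m\le2\sqrt N$, so $b_t\le N^{1/2+c}$ by the choice of the thresholds. Thus $qb_t\le dN^{c-1/2}\le N^{-4c}$, which gives $r_t\le R$ for large $R$. If $t<\tau$ and $r_t\ge2$, then by minimality both $Nqb_t$ and $N(qb_t)^{r_t-1}$ exceed $N^{1/2+c}$. Hence
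\begin{equation}\label{eq_floor}
N(qb_t)^{r_t}>N^{2c}.
\end{equation}

Define $g$ by $N^g=M_0\hat m$, so that $\varepsilon\le g\le1/2+O(1/L)\le0.6$. Admissibility gives $\hat m\hat\theta\ge d^g$, that is, $\hat\theta\ge M_0q^g$. Put
\[
z_t=\frac{M_0s_t}{R\,b_t^g}\le M_0N .
\]
If $b_1=d$, then $z_1\ge M_0/(R(B+1))=3$. Otherwise $z_1\ge\delta^gs_1^{1-g}\ge3$, because $s_1\ge L^{20}$.

Let $t<\tau$, $r=r_t$ and $b'=N(qb_t)^r$. Since $\hat\theta s_t\ge Rz_t(qb_t)^g$ and $r!\le R^{r-1}$,
\begin{equation}\label{eq_gain}
s_{t+1}\ge\frac R{M_0}\,z_t^r\,(b')^g .
\end{equation}
If $b_{t+1}=b'$, this says $z_{t+1}\ge z_t^r$. That is always the case for $r=1$, since then $s_{t+1}\le ds_t\le\delta db_t=\delta b'$. In the other case $r\ge2$ and $b_{t+1}=s_{t+1}/\delta$. Then \eqref{eq_floor} and \eqref{eq_gain} give
\[
z_{t+1}\ge\delta\,(z_t^2N^{2cg})^{1-g}\ge z_tN^{c\varepsilon/2},
\]
where we used $2-2g\ge1-O(1/L)$ and $1\le z_t\le M_0N$.

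So $z_t$ is nondecreasing and lies in $[3,M_0N]$. The second case occurs $O(1)$ times, and each step of the first kind multiplies $\log z_t$ by at least $r_t$. Hence the product of all thresholds is $O(L)$, and $O(\log L)$ of them exceed one. A step with $r_t=1$ multiplies $b_t$ by $d\ge L$, so at most $L/\log L$ such steps are consecutive. This gives $\tau=O(L)$.

Steps with $r_t=1$ increase $s_t$. After any other step, $s_{t+1}\ge N^{2c\varepsilon}/M_0$ by \eqref{eq_floor} and \eqref{eq_gain}. Thus $s_t\ge L^{20}$. Finally, $(qb_t)^g\le\min\{1,\hat\theta s_t\}$ and $(qb_t)^{1-g}\le N^{-1.6c}$, which proves \eqref{eq_back}.
\end{proof}

Let $\theta'=(1-1/L)\theta$ be the edge probability within $\C$ after dilution. Fix a guess with
\[
m\le\hat m\le(1+\delta)m,\qquad \theta'\le\hat\theta\le(1+\delta)\theta'.
\]
It is admissible, because $(1-1/L)a\le\hat m\hat\theta\le a$ and $(\hat m\hat\theta)^{\log N/\log d}\ge N^\beta/2\ge M_0\hat m$. The next two lemmas concern the attempts for this guess.

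We reveal the diluted graph as these attempts examine it. Attempt $p$ first examines the pairs between $i$ and the unused vertices of class $p$. Its step $t$ examines the pairs between the newly used set $S_t$ and the vertices still unused. No pair is examined twice. So the examined pairs that meet $\C$ are independent of the past. Write $I_t=S_t\cap\C$.

\begin{lem}\label{lem_in}
With overwhelming probability, every set $S_t$ with $t\le\tau$ constructed in any attempt satisfies $|I_t|=(1+o(1))s_t$, and a completed attempt has $|U\cap\C|\ge m\delta^R/L$.
\end{lem}
\begin{proof}
The labels in $S_t$ have size $\ell_t=r_1\cdots r_{t-1}$. Let $f_t$ be the largest fraction of elements of $I_t$ whose labels contain one given vertex, and let $\Delta_t=|\log(|I_t|/s_t)|$. We prove by induction over attempts and steps that $\Delta_1=O(\delta)$, $f_1\le\delta^2$, and
\begin{equation}\label{eq_rec}
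\Delta_{t+1}\le r_t\Delta_t+O(\delta),\qquad f_{t+1}\le(1+O(\delta))\,r_t\,(f_t+2\delta^2)\qquad(t<\tau).
\end{equation}
These imply $\Delta_t=O(t\ell_t\delta)$ and $f_t\le4t\ell_t\delta^2$. By Lemma~\ref{lem_schedule}, it follows that $\Delta_t=o(1)$ and $\ell_tf_t\le\delta$. The induction step uses only these last two facts, so the constants in \eqref{eq_rec} are uniform.

For $t<\tau$ we have $|I_t|\le2\delta/\hat\theta=O(\delta m/a)$. Before the last step of a completed attempt, only $O(L)$ such sets have been used, so at most $\delta m$ vertices of $\C$ are used. By Lemma~\ref{lem_bern}, each class contains $(1+O(\delta))m/(B+1)$ vertices of $\C$. Hence $|I_1|$ is binomial with mean $(1+O(\delta))s_1$. This gives $\Delta_1=O(\delta)$ and $f_1=1/|I_1|\le\delta^2$.

Now let $t<\tau$ and suppose the attempt is not abandoned at step $t$. Put $r=r_t$ and $y=\theta'|I_t|\le2\delta$. By \eqref{eq_back},
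\[
\rho|S_t|\le N^cqb_t\le\delta^2y .
\]
Given the past, the unused vertices $j\in\C$ join $S_{t+1}$ and receive their labels independently. A union bound over sets of parents gives
\[
\PP(j\in S_{t+1})\le\frac{((1+\delta^2)y)^r}{r!}.
\]
Each label in $I_t$ meets at most $\ell_tf_t|I_t|\le\delta|I_t|$ labels in $I_t$, including itself. So at least $(1-r^2\delta)|I_t|^r/r!$ subsets of $I_t$ of size $r$ have pairwise disjoint labels. Each is the exact set of neighbors of $j$ in $S_t$ with probability at least $(\theta')^r(1-2y)$. Therefore
\[
\PP(j\in S_{t+1})=(1+O(\delta))\frac{y^r}{r!}.
\]
For a fixed $u\in S_1$, choosing first a parent whose label contains $u$ gives
\[
\PP(j\in S_{t+1},\,u\in\omega(j))\le(f_t+\delta^2)y\,\frac{((1+\delta^2)y)^{r-1}}{(r-1)!}
=(1+O(\delta))\,r(f_t+\delta^2)\frac{y^r}{r!}.
\]
Sum over the $(1+O(\delta))m$ unused vertices of $\C$ and apply Lemma~\ref{lem_bern} to each count. Since $my^r/r!\ge s_{t+1}/2\ge L^{20}/2$, this proves \eqref{eq_rec}.

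Consider the last step. If $\tau=1$, then $I_\tau$ avoids class $0$. Otherwise $|I_\tau|=O(\delta m)$. In both cases at least $m/(2B+2)$ vertices of $\C$ in class $0$ remain unused. Let $j$ be one of them. We have $\theta'|I_\tau|\ge\delta/2$. Splitting $I_\tau$ into $R$ nearly equal parts shows that $j$ has at least $R$ neighbors in $I_\tau$ with probability $\Omega(\delta^R)$. Independently, by \eqref{eq_back}, it has none in $S_\tau\setminus\C$ with probability $1-o(1)$. Given both events, its parents form a uniform $R$-subset of $I_\tau$, and their labels are disjoint with probability $1-O(\delta)$. Lemma~\ref{lem_bern} now gives the bound on $|U\cap\C|$.
\end{proof}

\begin{lem}\label{lem_out}
With probability $1-O(n^{-4})$, some attempt is completed and its core is contained in $\C$.
\end{lem}
\begin{proof}
For each attempt, take independent uniform variables $\xi(t,k,u)\in[0,1]$ for $t\ge0$, $k\ge1$ and $u\notin\C$. Put $I_0=\{i\}$, and number the elements of each $I_t$. When the attempt examines the pair formed by $u$ and the $k$th element of $I_t$, declare it an edge if $\xi(t,k,u)$ is at most its edge probability in the diluted graph. This generates the correct distribution. Call $(t,k,u)$ a \emph{port}, and call it \emph{open} if $\xi(t,k,u)\le\rho$.

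A \emph{witness} of level $1$ at $u\notin\C$ is the port $(0,1,u)$. A witness of level $t+1$ at $u$ is a list of $r_t$ items. Each item is either a port $(t,k,u)$ with $k\le2s_t$, or a witness of level $t$ at a neighbor of $u$ in the fixed graph outside $\C$. A witness is \emph{valid} if all ports occurring in it are distinct and open. Let $Z_t$ be the number of valid witnesses of level $t$, summed over $u$.

On the event of Lemma~\ref{lem_in}, we have $|S_t\setminus\C|\le Z_t$. Indeed, given $u\in S_t\setminus\C$, trace its parents backwards and stop each branch on reaching $\C$, treating $i$ as the parent of $S_1$. This produces a witness at $u$ with open ports. Attach to a port $(t',k,u')$ the label of the $k$th element of $I_{t'}$, or $\{u'\}$ if $t'=0$. By the label rule, these nonempty sets partition $\omega(u)$. So the ports are distinct.

The expected number of valid witnesses of level $t$ at $u$ is at most $h_t(u)$, where
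\[
h_1(u)=\rho,\qquad h_{t+1}(u)=\Big(2\rho s_t+\sum_{v\notin\C,\ v\sim u}h_t(v)\Big)^{r_t}.
\]
Let $\kappa_1=1$ and $\kappa_{t+1}=((1+2\delta)\kappa_t)^{r_t}$. By Lemma~\ref{lem_schedule}, $\kappa_t\le2$ for $t\le\tau+1$. Put $b_{\tau+1}=N(qb_\tau)^R$. We claim that
\[
\max_uh_t(u)\le\kappa_tb_t/N,\qquad\sum_uh_t(u)\le\kappa_tb_t\qquad(t\le\tau+1).
\]
This holds for $t=1$. Suppose it holds for $t$. Since $s_t\le\delta b_t$, $n\rho=d$, and the graph outside $\C$ has degree at most $d$, the bracket in the recursion is at most $(1+2\delta)\kappa_tqb_t$. Its sum over $u$ is at most $(1+2\delta)\kappa_tdb_t$, which is $N$ times the same bound. Both claims follow for $t+1$.

On the event of Lemma~\ref{lem_in}, an attempt is abandoned only if $Z_t\ge N^cb_t/2$ for some $t\le\tau$. By Markov's inequality this has probability at most $4\tau N^{-c}$. The variables $Z_t$ of different attempts are independent, and $(4\tau N^{-c})^B\le n^{-4}$ for large $B$. Finally, in each attempt $\EE Z_{\tau+1}\le2N^{1-4cR}\le n^{-4}$ for large $R$.
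\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_fast}]
We first show that no significant core, from any guess, rejects a member of $\C$. Given the classes, the cores are independent of the edges between $i$ and class $0$. If $|U|\le\sqrt N$, then $\rho|U|\le1$. So the number of neighbors of $i$ in $U$ has conditional mean between $\theta|U\cap\C|$ and $\theta|U\cap\C|+1$. By Lemma~\ref{lem_bern}, with overwhelming probability every significant core satisfies
\begin{equation}\label{eq_sig}
\theta|U\cap\C|\ge L^4/2 .
\end{equation}
Next, condition on the diluted graph, the classes and the choices of parents. This fixes all cores. The pairs within $\C$ are then edges of the original graph independently, each with probability at least $\theta/L$. Hence with overwhelming probability every $j\in\C$ has at least $L^2$ neighbors in every core satisfying \eqref{eq_sig}.

By Lemmas~\ref{lem_in} and \ref{lem_out}, with probability $1-O(n^{-4})$ some core has $U\subseteq\C$ and $\theta|U|\ge a\delta^R/L\ge2L^4$. It is significant with overwhelming probability. Since $m\rho\le1$, with overwhelming probability every $j\notin\C$ has fewer than $L^2$ neighbors in $\C$. This core therefore rejects all non-members, and the output is $\C$.

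All degrees are at most $3d$ with overwhelming probability. Each step reads at most $N^{1/2+2c}$ adjacency lists and handles labels of size $O(L)$. There are $O(L^{11})$ steps in all. The final test reads at most $\sqrt N$ lists per core. The total time is $dN^{1/2+2c}L^{O(1)}=O(dN^{1/2+\varepsilon})$.
\end{proof}

We turn to the pure-noise model. For $1\le v\le n$ and $e\ge0$, put
\[
\Phi(v,e)=\binom nv\binom{v^2}{e}\rho^e .
\]
The number of graphs with $e$ edges on $v$ of the $n$ vertices is at most $\Phi(v,e)\rho^{-e}$. The same holds if $i$ is added to these $v$ vertices, because $\binom{v+1}2\le v^2$. Since $\binom nv\le\exp(v)(n/v)^v$ and $\binom{v^2}e\le v^{2e}/e!\le\exp(v)v^e$,
\begin{equation}\label{eq_count}
\Phi(v,e)\le8^vd^e(v/n)^{e-v}.
\end{equation}

The next two lemmas prepare part (b) for $\beta<1/2$. Fix a deterministic algorithm that queries distinct vertices $u_1,\dots,u_Q$, where $Q=n^{\alpha_*-\varepsilon}\ge1$. Choose $\eta\in(0,\beta\varepsilon/2]$, with $\eta<\zeta$ if $\zeta>0$. Set
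\[
K=\frac nm,\qquad\lambda=\frac ad,\qquad\pi=\max\{K^{-1},Q^{\beta-1}\},\qquad w=n^{\zeta-\eta},\qquad e_0=(w+1)L^2 .
\]
If $\zeta>0$, then $e_0\le n^{\zeta-\eta/2}$, and the definition of $\zeta$ gives
\begin{equation}\label{eq_zeta}
K^{1/(1-\beta)}=n^{1-\zeta},\qquad K^{\beta/(1-\beta)}=mn^{-\zeta}.
\end{equation}

Every graph $F$ in these lemmas contains $i$ and may have isolated vertices. Let $v$ be its number of vertices other than $i$, let $e$ be its number of edges, and let $x=x(F)=e-v$. Thus $x(F)$ equals the number $\cyc(F)$ of independent cycles minus the number of components that avoid $i$. Define
\[
\wt(F)=(\theta/\rho)^eK^{-v}=\lambda^eK^x .
\]
Call $F$ \emph{small} if $e\le e_0$ and, when $\zeta=0$, $F$ is a forest. Call a vertex \emph{heavy} if it lies in a small subgraph $F$ of the network with $\wt(F)>\pi$.

\begin{lem}\label{lem_heavy}
The expected number of heavy vertices in $\C\setminus\{i\}$ is at most $n^{o(1)}Q^\beta$.\end{lem}
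\begin{proof}
Let $u\in\C$ be heavy because of $F$. Replacing $F$ by the induced graph $F[\C]$ if that has larger weight, we may assume $\wt(F[\C])\le\wt(F)$. Fix $F$ and a subset $A\ni i$ of its vertices. The probability that $F$ is present and meets $\C$ exactly in $A$ is at most $\rho^e\wt(F[A])$. By \eqref{eq_count}, the expectation is at most
\[
\sum v2^v\Phi(v,e)\lambda^eK^x\le\sum v16^va^e(v/m)^x,
\]
where $(v,e)$ ranges over the sizes of small graphs with $\lambda^eK^x>\pi$.

Since $\pi\ge1/K$, these sizes satisfy $x\ge0$ and $\lambda^{-e}<K^{x+1}$. So $v\le e=o((x+1)L)$, uniformly in $x$. Moreover,
\[
a^e=(\lambda^{-e})^{\beta/(1-\beta)}\le Q^\beta K^{x\beta/(1-\beta)} .
\]
The terms with $x=0$ sum to at most $n^{o(1)}Q^\beta$. Terms with $x\ge1$ occur only if $\zeta>0$. By \eqref{eq_zeta} and $v\le e_0$, those with a given $x$ sum to at most $Q^\beta n^{-(\eta/2-o(1))x}$. Summing over $x$ proves the lemma.
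\end{proof}

Let $H$ be the graph of the edges revealed by the first $t-1$ queries, on the full vertex set. Let $\mathcal E_t$ be the event that all of the following hold:
\begin{itemize}
\item $u_t\in\C\setminus\{i\}$;
\item $\cyc(H[\C])\le w$, and $H$ is a forest if $\zeta=0$;
\item every small subgraph of $H$ containing $u_t$ has weight at most $\pi$.
\end{itemize}

\begin{lem}\label{lem_moment}
Uniformly in $t\le Q$ and in the algorithm, $\PP(\mathcal E_t)\le n^{o(1)}\pi$.
\end{lem}
\begin{proof}
The \emph{transcript} lists the pairs examined by the first $t-1$ queries and their values. It determines $H$ and $u_t$. Let $\EE_0$ refer to the graph in which all edges have probability $\rho$, and let $\Lambda_C$ be the likelihood ratio of the transcript given $\C=C$. Then $\PP(\mathcal E_t)=\EE_0\Lambda$, where $\Lambda$ is the average of $\Lambda_C\mathbf 1_{\mathcal E_t}$ over $C$. Fix an integer $k\ge3$. We bound $\EE_0\Lambda^k$ by expanding it over independent copies $C_1,\dots,C_k$ of $\C$.

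Fix these sets. The \emph{multiplicity} $h$ of a vertex or a pair is the number of sets $C_l$ containing it. The term of a transcript in $\EE_0\prod_l\Lambda_{C_l}$ is a product over the examined pairs. A pair with $h=0$ or $h=1$ contributes a Bernoulli probability with parameter $\rho$ or $\theta$, respectively. A pair with $h\ge2$ contributes $\rho(\theta/\rho)^h$ if it is an edge, and $(1-\theta)^h/(1-\rho)^{h-1}\le1$ otherwise.

Let $F$ consist of $i$, $u_t$ and the revealed edges of multiplicity at least two, with their endpoints. Then $v\le2e+1$. The transcripts with a given $(F,u_t)$ contribute at most the product of $\rho(\theta/\rho)^h$ over the edges of $F$. To see this, consider the random graph in which pairs with $h\ge2$ are edges exactly when they belong to $F$, and the other pairs have the above Bernoulli distributions. The product of the factors with $h\le1$ is the probability of the transcript in this graph. These probabilities sum to at most one.

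Now average over $C_1,\dots,C_k$. There are at most $2^{kv}$ ways to specify which sets contain each vertex of $F$. Each such pattern has probability at most the product of $K^{-h}$ over the vertices other than $i$. Let $F^{(h)}$ consist of the vertices and edges of $F$ of multiplicity at least $h$. When $\mathcal E_t$ holds for all $k$ sets, every $F^{(h)}$ contains $u_t$, and $F^{(1)}=F^{(2)}=F$. So a given $F$, $u_t$ and pattern contribute at most
\begin{equation}\label{eq_two}
\rho^e\prod_{l=1}^k\wt(F[C_l])=\rho^e\wt(F)^2\prod_{h=3}^k\wt(F^{(h)}).
\end{equation}

\emph{Case $e\le e_0$.} Each $F^{(h)}$ is a small subgraph of $H$ containing $u_t$, so it has weight at most $\pi$. By the right side of \eqref{eq_two} and by \eqref{eq_count}, a given $(v,e)$ contributes at most
\[
v\,\pi^{k-2}\cdot\Big[2^{(k+3)v}(a^2/d)^e(vK^2/n)^x\Big].
\]
If $x\le0$, the bracket is $O(1)$, because $K^2\ge n$, $v\le2e+1$ and $a^2/d\to0$. If $x\ge1$, then $\zeta>0$ and $v\le e\le n^{\zeta-\eta/2}$. Also $\wt(F)\le1$, which by \eqref{eq_zeta} means $d^e\ge n^{(1-\zeta)x}$. The bracket is then at most
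\[
n^{[-(1-2\beta)(1-\zeta)+\zeta-\eta/2+1-2\gamma+o(1)]x}=n^{-(\eta/2-o(1))x}\le1 .
\]
This case contributes $O(e_0^3)\pi^{k-2}\le n^2\pi^{k-2}$ in total.

\emph{Case $e>e_0$.} Let $p$ be the number of components of $F$ that avoid $i$, so that $x\ge-p$. Each of them meets at least two of the sets $C_l$. Since $\cyc(F[C_l])\le w$ for every $l$,
\[
\sum_lx(F[C_l])\le kw-2p\le kw+2\min\{x,0\}.
\]
Every edge of $F$ lies in at least two sets, so the left side of \eqref{eq_two} is at most $\rho^e\lambda^{2e}K^{kw+2\min\{x,0\}}$. Also $\Phi(v,e)\le8^vd^en^{-\min\{x,0\}}$. Using $K^2\ge n$ again, this case contributes at most
\[
n^{kw}\sum_{e>e_0}\ \sum_{v\le2e+1}v\,2^{(k+3)v}(a^2/d)^e\le n^{kw}\exp(-e_0)\le n^{-k}.
\]

As $\pi\ge1/n$, we obtain $\EE_0\Lambda^k\le2n^4\pi^k$. Jensen's inequality gives $\PP(\mathcal E_t)\le(2n^4)^{1/k}\pi$ for large $n$, and $k$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_query}(b)]
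By conditioning on its random choices, we may take the algorithm to be deterministic. Call a vertex \emph{seen} if it is $i$, has been queried, or has appeared in an answer.

If $\beta\ge1/2$, then $\alpha_*=\gamma$. All degrees are at most $2d$ with overwhelming probability, so $o(m)$ vertices are seen. Given the transcript, the unseen vertices are exchangeable, and each lies in $\C$ with probability at most $2m/n$. The claim follows.

Let $\beta<1/2$. Then $\alpha_*>\gamma$. After decreasing $\varepsilon$, we may assume that the algorithm also queries all $m$ vertices of its output. Put $s=n^{(\gamma+\zeta)/2-\eta}$, which is $o(m)$ because $\zeta<\gamma$. The definition of $\alpha_*$ gives
\begin{equation}\label{eq_room}
Q\pi=\max\{Q/K,Q^\beta\}\le sn^{-\eta}.
\end{equation}
It suffices to show that fewer than $s$ members are queried, with probability tending to one. For the analysis, stop the algorithm when it queries its $s$th member.

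Call a newly revealed edge a \emph{collision} if it joins the queried vertex to a vertex already seen. Any other edge attaches a new leaf, so the number of independent cycles in a revealed subgraph is at most its number of collisions.

Condition on $\C$. Up to the stop, the expected number of seen members is at most $1+s+sa+Qm\rho=O(ds)$. So with probability tending to one at most $d^2s$ members are seen. While this holds, the expected number of collisions within $\C$ is at most
\[
s\cdot d^2s\cdot\theta=n^{\zeta-2\eta+o(1)}=o(w).
\]
Thus there are at most $w$ of them with probability tending to one, and none if $\zeta=0$. If $\zeta=0$, then also $Q\le n^{1/2-\varepsilon}$. While at most $3dQ$ vertices are seen, the expected number of other collisions is at most $3dQ^2\rho=o(1)$. Hence, with probability tending to one, the second condition in $\mathcal E_t$ holds at all times up to the stop.

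On this event, whenever a member $u_t\ne i$ is queried, either $u_t$ is heavy or $\mathcal E_t$ occurs. By Lemmas~\ref{lem_heavy} and \ref{lem_moment} and by \eqref{eq_room}, the expected number of heavy members plus $\sum_t\PP(\mathcal E_t)$ is $o(s)$. By Markov's inequality, the stop is reached with probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_query}(a)]
All degrees are at most $2d$ with overwhelming probability. Let $\eta>0$ be a sufficiently small constant.

If $\beta>\gamma$, condition on $\C$ and the graph outside it. Apply Theorem~\ref{thm_fast} with $\eta$ in place of $\varepsilon$, with $2d$ in place of $d$, and with $N=\min\{n,\,m^{\max\{2,1/\beta\}}n^\eta\}$. Doubling $d$ changes $\beta$ by $o(1)$, so \eqref{eq_cond} holds. The running time is at most $n^{\alpha+2\eta}$.

Now let $\beta\le\gamma$. We maintain a set $D$ containing at least $j$ members, and repeatedly double $j$, starting from $j_0=n^{\zeta+\eta}$.

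\emph{Growth within $\C$.} Starting from a fixed set of members, expose successive layers of new neighbors within $\C$, keeping only as many vertices in each layer as we need. Suppose the current layer has size $y\le1/\theta$ and the layers so far contain $o(m)$ vertices. The number of new neighbors is then binomial with mean at least $ay/2$. So it is at least $ay/4$, except with probability $\exp(-\Omega(ay))$.

In particular, with overwhelming probability the ball of radius $\lceil\log j_0/\log(a/4)\rceil$ around $i$ contains $j_0$ members. It has at most $j_0^{1/\beta}n^{o(1)}$ vertices. This is our first set $D$.

\emph{Certificates exist.} For $j_0\le j\le m/d^5$, put
\[
J=jd^3,\qquad \sigma=\sqrt{mJ},\qquad k_j=\Big\lceil\frac{\log(\sigma/j)}{\log(a/4)}\Big\rceil,\qquad e_j=(J+j)(2k_j+1).
\]
Then $\sigma\le1/\theta$, $e_j=jn^{o(1)}$ and $(8d)^{k_j}=(m/j)^{1/(2\beta)}n^{o(1)}$. A \emph{$j$-certificate} is a subgraph with at most $e_j$ edges and at least $J$ more edges than vertices.

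From any fixed $A\subseteq\C$ of size $j$, we reach a layer of size $\sigma$ within $k_j$ steps. Its internal edges have not been exposed, and their expected number is at least $Ja/3$. Take $J+j$ of them, together with the paths from their endpoints back to $A$ in the exploration forest. That forest has at most $j$ components, so we obtain a $j$-certificate. The construction fails with probability at most $(k_j+1)\exp(-\Omega(aj))$. There are at most $m^j$ choices of $A$, and $a\gg L$. Hence, with probability tending to one, every such $A$, for every $j$, has a $j$-certificate within distance $k_j$.

\emph{Certificates contain many members.} Suppose a $j$-certificate has fewer than $2j$ vertices in $\C$. Deleting them leaves a graph outside $\C$ with at most $e_j$ edges and at least $J-4dj=(1-o(1))J$ more edges than vertices. By \eqref{eq_count}, the expected number of such graphs is at most
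\[
e_j^2(8d)^{e_j}(e_j/n)^{J-4dj}=\big[n^{o(1)}(m/j)^{1/\beta}j/n\big]^J\le n^{-(\eta(1/\beta-1)-o(1))J}.
\]
Here we used $(\gamma-\zeta)/\beta=1-\zeta$ and $j\ge n^{\zeta+\eta}$. So with probability tending to one, every $j$-certificate contains $2j$ members, for every $j$.

\emph{Doubling.} Query all vertices within distance $k_j$ of $D$, find a $j$-certificate by exhaustive search, and replace $D$ by its vertex set and $j$ by $2j$. A round takes $|D|(m/j)^{1/(2\beta)}n^{o(1)}$ queries. For the first round this is at most
\[
(mj_0)^{1/(2\beta)}n^{o(1)}=n^{\alpha+\eta/(2\beta)+o(1)}.
\]
In later rounds $|D|\le jn^{o(1)}$, so each takes at most $m^{1/(2\beta)}n^{o(1)}$ queries, as $\beta\le1/2$. After $O(L)$ rounds, $D$ contains $m/d^5$ members. The growth estimate, with a union bound over sets of that size, shows that a ball of bounded radius around $D$ contains $m/5$ members. Replace $D$ by this ball, which has at most $mn^{o(1)}$ vertices, and query it.

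\emph{Completion.} With probability tending to one, the following hold.
\begin{enumerate}
\item[(i)] Each non-member has fewer than $L^2$ neighbors in $\C$.
\item[(ii)] Any $v$ non-members, with $1\le v\le n^{3/4}$, span fewer than $2v$ edges.
\item[(iii)] For each $A\subseteq\C$, at least $\theta|A|(m-|A|)/2$ edges join $A$ to $\C\setminus A$.
\end{enumerate}
Here (i) follows from Lemma~\ref{lem_bern}, (ii) from \eqref{eq_count}, and (iii) from Chernoff's inequality and a union bound over the smaller side, since $a\gg L$.

Repeatedly add and query any vertex with more than $2L^2$ neighbors in the current set. By (iii), this continues until all of $\C$ is included. By (i) and (ii), it adds fewer non-members than the initial size of $D$, so it takes at most $mn^{o(1)}$ queries. Then repeatedly delete any vertex with at most $2L^2$ neighbors in the current set. By (iii) for single vertices, no member is deleted. By (i) and (ii), no non-member remains. The result is $\C$.
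\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_sbm}]
By Lemma~\ref{lem_bern}, with overwhelming probability all degrees are at most $d$. For each vertex $i$, condition on the graph outside its community and apply Theorem~\ref{thm_fast}. A union bound shows that, with probability at least $1-1/n$, the runs from all $n$ starting vertices would succeed. Exactly $K\le n^{1-\varepsilon}$ runs are then made, which gives the time bound.

In the symmetric model, suppose $\theta\ge G(\rho+\theta/K)^\gamma$, where $\gamma=1-\log_nK$. Since $n(\rho+\theta/K)=d/(1+1/L)$, we have $a\ge Gd^\gamma/(1+1/L)$. Hence
\[
n^\beta=a^{\log n/\log d}\ge m\Big(\frac{G}{1+1/L}\Big)^{\log n/\log d}.
\]
This is at least $Mm$ if $G=M$, because the exponent exceeds two. It is also at least $Mm$ for large $n$ if $G=1+\varepsilon$ and $d=n^{o(1)}$.
\end{proof}

\end{document}
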